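# A Short Proof of the Sharpness Bounds for the Minimalist Model: Dataset Difficulty, Depth, and Stochasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoo, Song and Yun bound the sharpness at a minimizer of a width-one deep linear network from above and below, in terms of a quantity they call *dataset difficulty*. Their proof solves for the minimizer in singular coordinates and computes its neural tangent kernel, once for two layers and once for balanced deep networks. We give one short argument for both cases, with the same hypotheses and constants. A first-order expansion expresses the curvature in any direction as the squared length of a vector. This length is at least one coordinate of the vector and at most the sum of the lengths of its terms, and these two estimates give the two bounds. We also shorten the proof of their formula for the change of layer imbalance under gradient descent and its stochastic version.

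## 1. Introduction

The top eigenvalue of the loss Hessian, or *sharpness*, tends to grow while a neural network is trained (Cohen et al., 2021). To quantify this *progressive sharpening*, Yoo et al. (2025) study a *minimalist model*, a deep linear network whose hidden layers have width one. Their main result (Theorems 4.3 and 4.6 there) places the sharpness at a minimizer in an explicit interval determined by the data, the depth, and the balance between layers.

The known routes to this result first compute a Gram matrix with the same nonzero spectrum as the Hessian, and then estimate its top eigenvalue. In this work, we obtain the bounds without that matrix. At a minimizer, changing a scalar layer only rescales the output, and the output equals the label vector. The curvature can therefore be written down and estimated before anything else is known about the minimizer. Our contributions are as follows:

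- In Section 3, we state the two sharpness theorems at full strength. Appendix A.1 proves them together from one expansion, the triangle inequality, and the Cauchy–Schwarz inequality.
- In Section 4, we recover their consequences for gradient flow. We also reduce the theorem on layer imbalance (Theorem 5.9 there) to the variance of a sample mean.

All statements are due to Yoo et al. (2025), and our contribution lies in the proofs. These invoke no lemma from that paper or from any other work cited here.

### 1.1. Related Works

**Sharpness through Gram Matrices.** Mulayoff and Michaeli (2020) analyze flat minima of linear networks by factoring the Hessian and passing to the transposed product. Yoo et al. (2025) and Singh et al. (2026) do so through the neural tangent kernel (NTK). The closest later result is by Fang et al. (2026, Proposition 5 and Corollary 9). For one output and nonsingular input covariance, they express the sharpness at any minimizer, balanced or not, as the top eigenvalue of an explicit matrix. Their formula is more general in width than the theorems considered here. Section 3.3 compares these routes with ours.

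**Sharpness through Perturbations.** Our tools have precedents. Marion and Chizat (2024) derive lower bounds on sharpness from chosen perturbations, including rescalings of the layers. Kamber and Parhi (2025) use second directional derivatives in deep matrix factorization, which corresponds to whitened inputs, and obtain a layer-by-layer upper bound of the same kind as ours. The sum of inverse squared weights in our proof appears for scalar networks in Kreisler et al. (2023). We show that, for arbitrary data, one such perturbation calculation gives exactly both bounds of Yoo et al. (2025).

**Layer Imbalance.** Conservation of imbalance under gradient flow is well known (Arora et al., 2018; Du et al., 2018). Its failure under finite steps and gradient noise is studied by Kunin et al. (2021) and Ziyin et al. (2023). The sampling identity that we reprove in Appendix A.3 is classical (Cochran, 1977).

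## 2. Minimalist Model

In this section, we recall the setting of Yoo et al. (2025), keeping their notation.

**Notation.** We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\odot$ is the entrywise product.

**Model.** Fix a depth $D\ge2$ and a data matrix $X\in\mathbb R^{N\times d}$ with rows $x_1^\top,\dots,x_N^\top$. The parameter $\theta=(u,v_1,\dots,v_{D-1})\in\mathbb R^d\times\mathbb R^{D-1}$ produces the output
$$
f(X;\theta):=Xu\prod_{j=1}^{D-1}v_j .
$$

**Task.** For labels $y\in\mathbb R^N$, the residual and the loss are
$$
z(\theta):=f(X;\theta)-y,\qquad L(\theta):=\frac1{2N}\|z(\theta)\|^2 .
$$
As in Yoo et al. (2025), $y$ is a nonzero vector in the column space of $X$, so $\min L=0$. A label component orthogonal to that space would only add a constant to $L$.

**Optimizers.** Gradient flow (GF) solves $\dot\theta=-\nabla L(\theta)$. A step of gradient descent (GD) subtracts $\eta\nabla L(\theta)$. A step of stochastic gradient descent (SGD) uses the loss $\frac1{2B}\sum_{k\in\mathcal B}z_k(\theta)^2$ instead, where $\mathcal B$ is a uniformly random subset of $[N]$ of size $B$.

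**Sharpness.** The quantity of interest is
$$
S(\theta):=\lambda_{\max}(\nabla^2L(\theta))=\max_{\|\xi\|=1}\ \frac{d^2}{dt^2}L(\theta+t\xi)\Big|_{t=0}.
$$

## 3. Sharpness at a Minimizer

In this section, we state the main result and compare its proofs. Write a singular value decomposition of the data as
$$
X=\sum_{i=1}^r\sigma_ie_iw_i^\top,\qquad \sigma_1\ge\dots\ge\sigma_r>0 .
$$
Set $d_i:=e_i^\top y$, so that $\|y\|^2=\sum_{i=1}^r d_i^2$. Let $\Pi_W$ be the orthogonal projection onto the row space $W=\operatorname{span}(w_1,\dots,w_r)$.

**Definition 3.1 (Dataset Difficulty).** Put $Q:=\sum_{i=1}^r d_i^2/\sigma_i^2>0$.

### 3.1. Two-layer Linear Networks

With two layers, the bounds depend on the minimizer through one number.

**Definition 3.2 (Layer Imbalance).** For $D=2$, put $C(\theta):=\|\Pi_Wu\|^2-v_1^2$.

**Theorem 3.3 (Two-layer case; Yoo et al., 2025, Theorem 4.3).** *Let $D=2$. Every global minimizer $\theta^\star=(u^\star,v_1^\star)$ of $L$ satisfies*
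$$
\frac1N\left[\sigma_1^2(v_1^\star)^2+\frac{d_1^2}{(v_1^\star)^2}\right]\le S(\theta^\star)\le\frac1N\left[\sigma_1^2(v_1^\star)^2+\frac{\|y\|^2}{(v_1^\star)^2}\right]
$$
*and*
$$
(v_1^\star)^2=\frac{\sqrt{C(\theta^\star)^2+4Q}-C(\theta^\star)}2 .
$$
*In particular, when $C(\theta^\star)=0$ the bounds hold with $(v_1^\star)^2=Q^{1/2}$.*

### 3.2. Deep Linear Networks

At arbitrary depth, balanced minimizers admit bounds that involve only the data and $D$.

**Definition 3.4 (Balanced Layers).** Call $\theta$ *balanced* when $|v_j|=\|\Pi_Wu\|$ for every $j\in[D-1]$.

**Theorem 3.5 (General case; Yoo et al., 2025, Theorem 4.6).** *Let $D\ge2$. Every balanced global minimizer $\theta^\star$ of $L$ satisfies*
$$
\frac1N\left[\sigma_1^2Q^{\frac{D-1}D}+(D-1)d_1^2\,Q^{-\frac1D}\right]\le S(\theta^\star)\le\frac1N\left[\sigma_1^2Q^{\frac{D-1}D}+(D-1)\|y\|^2Q^{-\frac1D}\right].
$$

The proof in Appendix A.1 explains the shape of these bounds. The first layer moves the output fastest along $e_1$, while each of the other $D-1$ layers moves it along $y$. Counting only the motion along $e_1$ gives the lower bound. Treating all the motions as parallel gives the upper bound. This is why the bounds differ only in having $d_1^2$ or $\|y\|^2$.

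### 3.3. Comparison with Earlier Proofs

The original proof is already elementary. The simplification consists in removing its intermediate objects, as the table shows.

| Yoo et al. (2025, Appendices B.1–B.3) | Appendix A.1 |
|---|---|
| Solve for each singular coordinate of the minimizer | One scalar identity, used only at the end |
| Form the Jacobian $J$ and identify the Hessian with $J^\top J/N$ | One first-order expansion |
| Pass from $J^\top J$ to the NTK $JJ^\top$ | Not needed |
| Expand the NTK in the singular basis and substitute the minimizer | Not needed |
| Bound its spectral norm by a Rayleigh quotient and by matrix norm estimates | One two-sided estimate on the length of a vector |
| Repeat for general depth | Not needed |

For nonsingular input covariance, one can instead start from the formula of Fang et al. (2026). That formula is a general-width counterpart of the NTK computation, so a complete proof must first derive it and then carry out the fifth step of the table. Our argument needs no matrix formula for the sharpness and no assumption on the rank of $X$.

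## 4. Optimizers of the Minimalist Model

The bounds above involve the imbalance at the minimizer. We now turn to how each optimizer changes this imbalance.

### 4.1. Gradient Flow

Under GF, the bounds can be evaluated from the initialization.

**Corollary 4.1 (Yoo et al., 2025, Corollaries 5.3 and 5.4).** *Suppose that GF converges to a global minimizer $\theta^\star$. If $D=2$, then Theorem 3.3 holds with $C(\theta^\star)=C(\theta(0))$. If $D\ge2$ and $\theta(0)$ is balanced, then $\theta^\star$ satisfies the bounds of Theorem 3.5.*

### 4.2. Gradient Descent and Stochastic Gradient Descent

Let $D=2$ and $N\ge2$. Fix $\theta$, abbreviate $z=z(\theta)$ and $o_i=w_i^\top u$, and define
$$
\begin{aligned}
\Psi_1&:=\sum_i\sigma_i^2(z^\top e_i)^2,&
\Omega_1&:=\sum_{i<j}\big[\sigma_i(z^\top e_i)o_j-\sigma_j(z^\top e_j)o_i\big]^2,\\
\Psi_2&:=N\sum_i\sigma_i^2\|z\odot e_i\|^2,&
\Omega_2&:=N\sum_{i<j}\big\|\sigma_i(z\odot e_i)o_j-\sigma_j(z\odot e_j)o_i\big\|^2,
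\end{aligned}
$$
where $i,j\in[r]$. Let $\theta^+_{\rm GD}$ and $\theta^+_{\rm SGD}$ be the results of one step from $\theta$.

**Theorem 4.2 (Change of layer imbalance; Yoo et al., 2025, Theorem 5.9).** *We have*
$$
\begin{aligned}
C(\theta^+_{\rm GD})-C(\theta)&=\frac{\eta^2}{N^2}\big[\Omega_1-\Psi_1C(\theta)\big],\\
\mathbb E[C(\theta^+_{\rm SGD})]-C(\theta^+_{\rm GD})&=\frac{\eta^2(N-B)}{BN^2(N-1)}\big[(\Omega_2-\Omega_1)-(\Psi_2-\Psi_1)C(\theta)\big].
\end{aligned}
$$
*Moreover, $\Psi_2\ge\Psi_1\ge0$ and $\Omega_2\ge\Omega_1\ge0$.*

Appendix A.3 begins with the same cancellation as the original proof. It then recognizes $\Psi_2-\Psi_1$ and $\Omega_2-\Omega_1$ as variances over the training samples. One sampling identity thus replaces both the computation with the random batch matrix and the separate proof of the inequalities.

## 5. Conclusion

We proved the dataset difficulty bounds of Yoo et al. (2025), for two-layer and deep networks at once, by estimating the length of the first-order change in the output. Dataset difficulty enters only afterwards, as the product of the squared sizes of the layers. We also derived their formula for SGD from the variance of a sample mean. We have not revisited their estimates under random initialization or their experiments.

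## A. Technical Details

### A.1. Proof of Theorems 3.3 and 3.5

Let $\theta^\star=(u,v_1,\dots,v_{D-1})$ be any global minimizer, and put $a:=\prod_jv_j$. Then $aXu=y\ne0$, so every $v_j$ is nonzero.

**The bounds.** For a direction $\xi=(h,s_1,\dots,s_{D-1})$,
$$
z(\theta^\star+t\xi)=(y+t\,aXh)\prod_j\Big(1+\frac{ts_j}{v_j}\Big)-y=t\rho+O(t^2),\qquad \rho:=aXh+\sum_j\frac{s_j}{v_j}\,y .
$$
Hence $L(\theta^\star+t\xi)=t^2\|\rho\|^2/(2N)+O(t^3)$, and $\sqrt{NS(\theta^\star)}$ is the maximum of $\|\rho\|$ over unit vectors $\xi$. From $e_1^\top\rho\le\|\rho\|$ and the triangle inequality,
$$
a\sigma_1w_1^\top h+\sum_j\frac{d_1}{v_j}\,s_j\ \le\ \|\rho\|\ \le\ |a|\sigma_1\|h\|+\sum_j\frac{\|y\|}{|v_j|}\,|s_j| .
$$
The left side is a linear form in the unit vector $\xi$, and the right side is a linear form in the unit vector $(\|h\|,|s_1|,\dots,|s_{D-1}|)$. The maximum of a linear form on the unit sphere is the length of its coefficient vector. Maximizing over $\xi$ and squaring therefore gives
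$$
\sigma_1^2a^2+d_1^2\sum_jv_j^{-2}\ \le\ NS(\theta^\star)\ \le\ \sigma_1^2a^2+\|y\|^2\sum_jv_j^{-2}. \tag{1}
$$

**The role of $Q$.** The inner product of $aXu=y$ with $e_i$ gives $a\,w_i^\top u=d_i/\sigma_i$. Squaring and summing over $i$,
$$
a^2\|\Pi_Wu\|^2=Q. \tag{2}
$$

If $D=2$, then $a=v_1$, so (1) is the pair of bounds in Theorem 3.3. Equation (2) reads $v_1^2\,(v_1^2+C(\theta^\star))=Q$. Since $Q>0$, this quadratic in $v_1^2$ has exactly one positive root, which is the stated value.

If $\theta^\star$ is balanced, then (2) gives $v_j^2=Q^{1/D}$ for all $j$. Thus $a^2=Q^{(D-1)/D}$ and $\sum_jv_j^{-2}=(D-1)Q^{-1/D}$, and (1) becomes Theorem 3.5. $\qquad\blacksquare$

### A.2. Proof of Corollary 4.1

Along GF, $\dot u$ is a multiple of $X^\top z$, so it lies in $W$. Since $f$ is linear in each layer separately,
$$
\frac{d}{dt}\|\Pi_Wu\|^2=2u^\top\dot u=-\frac2N\,z^\top f(X;\theta)=2v_j\dot v_j=\frac d{dt}v_j^2 .
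$$
Each difference $\|\Pi_Wu\|^2-v_j^2$ therefore has the same value at $\theta^\star$ as at $\theta(0)$. Theorems 3.3 and 3.5 now apply. $\qquad\blacksquare$

### A.3. Proof of Theorem 4.2

Put $g_k:=z_kx_k\in W$ for $k\in[N]$, and let $\bar g$ be the mean of these vectors. Consider two nonnegative quadratic forms on $W$:
$$
\psi(g):=\|g\|^2,\qquad
\omega(g):=\sum_{i<j}\big[(w_i^\top g)o_j-(w_j^\top g)o_i\big]^2=\|\Pi_Wu\|^2\|g\|^2-(u^\top g)^2 .
$$
The last equality is Lagrange's identity. Since $w_i^\top g_k$ is the $k$-th entry of $\sigma_i(z\odot e_i)$, the definitions in Section 4.2 read
$$
\Psi_1=N^2\psi(\bar g),\quad\Psi_2=N\sum_k\psi(g_k),\quad
\Omega_1=N^2\omega(\bar g),\quad\Omega_2=N\sum_k\omega(g_k). \tag{3}
$$

**One step.** Let $g$ be the mean of the $g_k$ over the batch. The update is $u^+=u-\eta v_1g$ and $v_1^+=v_1-\eta\,u^\top g$. Since $g\in W$, the terms of $C(\theta^+)$ that are linear in $\eta$ cancel, leaving
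$$
C(\theta^+)-C(\theta)=\eta^2\big[v_1^2\|g\|^2-(u^\top g)^2\big]=\eta^2\big[\omega(g)-C(\theta)\psi(g)\big]. \tag{4}
$$
For GD we have $g=\bar g$, and (3) turns (4) into the first formula of the theorem.

**Averaging over the batch.** We claim that every quadratic form $q(g)=g^\top Mg$ satisfies
$$
\mathbb E[q(g)]-q(\bar g)=\frac{N-B}{B(N-1)}\,m_q,\qquad
m_q:=\frac1N\sum_kq(g_k-\bar g)=\frac1N\sum_kq(g_k)-q(\bar g). \tag{5}
$$
To see this, list the vectors $g_k-\bar g$ in uniformly random order as $\delta_1,\dots,\delta_N$, and let the first $B$ positions form the batch. Each $\delta_k$ has mean zero, so by symmetry
$$
B^2\big(\mathbb E[q(g)]-q(\bar g)\big)=\mathbb E[q(\delta_1+\dots+\delta_B)]=Bm_q+B(B-1)c,\qquad c:=\mathbb E[\delta_1^\top M\delta_2].
$$
The constant $c$ does not depend on $B$, and the sum $\delta_1+\dots+\delta_B$ vanishes for $B=N$. Hence $c=-m_q/(N-1)$, which proves (5).

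By (3), $N^2m_\psi=\Psi_2-\Psi_1$ and $N^2m_\omega=\Omega_2-\Omega_1$. Taking expectations in (4) and applying (5) to $\psi$ and $\omega$ gives the second formula. The inequalities follow because $\psi(\bar g)$, $\omega(\bar g)$, $m_\psi$ and $m_\omega$ are values or averages of nonnegative forms. $\qquad\blacksquare$
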